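# The Minimax Regret of PageRank Bandits on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a PageRank bandit, a learner repeatedly recommends a link, and the probability of success is obtained by diffusing unknown node scores over the current graph. The existing regret bound for this model contains neither the graph nor the damping factor. We determine how regret depends on both. Let $\rho_j$ be the largest number such that $j$ disjoint sets of nodes each retain the PageRank walk, from some starting point, with probability at least $\rho_j$. For every known fixed graph, directed or undirected, with all nodes as candidates and arbitrary scores in $[0,1]$, the minimax regret is
$$\max_{j\ge2}\ \min\{\rho_jT,\ \sqrt{jT}\}$$
up to absolute constants. For scores given by one of $N$ functions of contexts, we prove an analogous upper bound on evolving graphs, including those built by the learner's own recommendations. For every fixed sequence of graphs it is tight over such classes, provided $N$ exceeds a fixed polynomial in the number of candidates and the walk returns to the candidate set in $O(1)$ expected steps. On unweighted undirected graphs, eigenvalues can replace the $\rho_j$ at the cost of a logarithmic factor. The proofs rest on a dimension-free duality between packing sets that retain a random walk and covering the laws at which it can be stopped.

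## 1 Introduction

A link recommender learns only from the links it proposes, so it has to explore. It also has a graph, which should make exploration cheaper. Ban et al. [1] combine these two observations in the PageRank bandit model. Each candidate node has an unknown score, and its expected reward is the PageRank diffusion of these scores with damping factor $\alpha$.

For $k$ candidates and $T$ rounds, they state a regret bound of $\widetilde O(\sqrt{\tilde dkT\max(\tilde d,S^2)})$, where $\tilde d$ and $S$ measure the complexity of the score function. They observe that the difficulty should depend on the structure of the graph, and should move from that of a contextual bandit at $\alpha=0$ to zero at $\alpha=1$. Their bound, however, is the same for all graphs and all $\alpha\in(0,1)$. This leaves open the question that motivates the model: *given a graph, how much exploration does it save?* We answer it through the following contributions.

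**Problem Formulation and Algorithms.** We measure a set of nodes by its *retention*, the probability that the PageRank walk stops before leaving it. We call a set of large retention a *trap*. Our first algorithm uses an online regression oracle and works on evolving graphs. Our second algorithm works on a fixed graph without features. Both take polynomial time apart from the oracle, and neither needs to find the traps.

**Theoretical Analysis.** The number of disjoint traps is the effective number of arms. Our upper bounds hold for every graph, candidate set and known $\alpha<1$. Our lower bounds also hold graph by graph. They match up to absolute constants and a factor $\theta$, which equals $1$ when all nodes are candidates and is at most $2$ in the standard link prediction settings described in Section 3. The contextual lower bound uses a class of $N\ge(16k)^4$ functions.

**Structural Results.** If there are no $j$ disjoint sets of retention above $\varepsilon$, then the walk can be stopped, from any start and at a loss of $O(\varepsilon)$, in a law dominated by one measure of mass $O(j)$. This yields a random set of $O(j)$ nodes in expectation whose best member is $O(\varepsilon)$-optimal in expectation, for every score vector. It also bounds the number of large eigenvalues of the PageRank matrix. None of these constants depends on the size of the graph.

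## 2 Related Work

**Contextual Bandits.** Inverse gap weighting gives regret $O(\sqrt{kT\ln N})$ for $N$ candidate reward functions [2, 3]. Our sampling rule and its one-round analysis are those of Zhu and Mineiro [4], who compete with distributions dominated by a given base measure. Our task is to construct the right measure and prove that nothing better exists.

At $\alpha=0$, the rate above is tight up to $\sqrt{\ln k}$ by [5], and Chase, Ito and Mehalel [6] prove a tight bound for bandits with expert advice. We give a direct lower bound because the number and retention of traps vary between rounds. Our feature-free lower bound uses the standard change of measure of [7]. General complexity measures for structured bandits [8, 9] leave gaps between upper and lower bounds, and do not identify the relevant property of a graph.

**Bandits on Graphs.** Spectral bandits [10] assume that the reward has small Laplacian energy on an undirected graph. Their upper bounds use an effective dimension, and their lower bound constructs a hard problem for each value of that dimension. Lipschitz bandits [11] are governed by covering numbers. PageRank rewards satisfy a different constraint, a pointwise bound on the Laplacian, which also makes sense for directed graphs. Subsampling arms independently, as in [12], would lose a logarithmic factor here.

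**Random Walks.** Our duality can be read as a $j$-set analogue of the equivalences between mixing, forgetting and hitting times [13, 14, 15]. Higher-order Cheeger inequalities [16] relate eigenvalues of undirected graphs to disjoint sets of small conductance, with a loss depending on the number of sets. We use retention instead of conductance.

We borrow four further tools: Feinstein's greedy code construction [17], correlated sampling [18], the repeated shrinking of covers used for asymmetric $k$-center [19], and eigenvalue counting by perturbation determinants [20].

## 3 Problem Definition

Fix a known $\alpha\in[0,1)$ and put $\beta=1-\alpha$. Graphs may be weighted and directed. A node without outgoing edges is given a self-loop.

In round $t$, the learner sees a graph $G_t$ on $n$ nodes with random-walk matrix $P_t$. It also sees a serving node, a candidate set $\mathcal V_t$ with $2\le|\mathcal V_t|\le k$, and contexts $x_{t,i}$ for $i\in\mathcal V_t$. Candidate $i$ has score $y_t[i]=y(x_{t,i})\in[0,1]$, where $y$ is an unknown member of a known class $\mathcal F$. Other nodes have score zero, as in the algorithm of [1].

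Expected rewards solve
$$v=\alpha P_tv+\beta y_t .$$
Restricted to the candidates, this is $v_t=M_ty_t$, where $M_t$ is the $\mathcal V_t\times\mathcal V_t$ block of $\beta(I-\alpha P_t)^{-1}$. The learner selects $i_t\in\mathcal V_t$ and observes only a Bernoulli reward $r_t$ of mean $v_t[i_t]$. Following [1], the regret is
$$\mathbf R_T=\sum_{t=1}^T\Big(\max_{i\in\mathcal V_t}v_t[i]-v_t[i_t]\Big).$$

An *evolution rule* produces the next graph, serving node and candidate set from the previous ones, the selected nodes, the rewards and independent randomness. Adding the recommended edge after each success, as in [1], is one such rule. In the *feature-free* problem, the graph, the candidate set and an arbitrary score vector $y\in[0,1]^{\mathcal V}$ stay fixed.

Let $\tau\ge1$ be the first positive time at which the random walk is at a candidate. Define
$$\theta=\max_{i\in\mathcal V}\ \mathbb E_i\big[1+\alpha+\dots+\alpha^{\tau-1}\big]\ \le\ \max_{i\in\mathcal V}\mathbb E_i\tau .$$
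Then $\theta=1$ when all nodes are candidates. On a simple undirected graph, $\theta\le2$ when every node except the serving node is a candidate. The same holds when the graph is a bipartite user–item graph and every item is a candidate.

Throughout, $C$ and $c$ are positive absolute constants, vector inequalities are entrywise, and $|w|$ is the sum of the entries of $w\ge0$. We drop $t$ when discussing one round, and call $v=My$ *feasible* if $y\in[0,1]^{\mathcal V}$.

## 4 Proposed Algorithms

Both algorithms explore according to a measure that can stand in for every candidate.

**Definition 4.1 (Cover).** An $\varepsilon$-cover is a row-stochastic matrix $K$ on $\mathcal V$ and a vector $w$ such that $K_{il}\le w_l$ for all $i,l$, and
$$v\le Kv+\varepsilon\mathbf 1\qquad\text{for every feasible }v .$$

The displayed condition says that $\sum_l(M-KM)_{il}^+\le\varepsilon$ for all $i$. Hence $\varepsilon+|w|/\gamma$ can be minimized over covers by a linear program. Note that $|w|\ge1$.

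The learner may also skip exploration. Selecting the best fixed candidate $i_0$ costs, in the worst case,
$$\delta=\min_{i_0}\max_i\sum_l(M_{il}-M_{i_0l})^+ .$$
For $\gamma>0$, let
$$\Lambda(\gamma)=\min\Big\{\delta,\ \min_{\text{covers}}\big(\varepsilon+|w|/\gamma\big)\Big\}.$$
This function is nonincreasing and positive (Lemma B.2). Below, powers of two may have negative exponents.

**Algorithm 1 (Evolving graphs).** The inputs are a regression oracle and its error bound $\mathcal E>0$. In round $t$:

1. Let $\gamma_t$ be the least power of two with $\sum_{u\le t}\Lambda_u(\gamma_t)\le\gamma_t\mathcal E$. Restart the oracle if $\gamma_t$ has changed.
2. Obtain predictions $\hat v_t\in[0,1]^{\mathcal V_t}$ and put $\Delta_l=\max_i\hat v_t[i]-\hat v_t[l]$.
3. If $\Lambda_t(\gamma_t)=\delta_t$, select $i_0$. Otherwise take an optimal cover and select each $l$ with probability $q_l=w_l/(|w|+\gamma_t\Delta_l)$. Give the remaining probability to a maximizer of $\hat v_t$.
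4. Pass $(i_t,r_t)$ to the oracle.

Without features, we first choose a small set of nodes. Given a cover, draw independent pairs $(X_\ell,U_\ell)_{\ell\ge1}$, with $X_\ell\sim w/|w|$ and $U_\ell$ independently uniform on $[0,1]$. Node $i$ *accepts* proposal $\ell$ if $U_\ell\le K_{iX_\ell}/w_{X_\ell}$. Let $\phi(i)$ be the first proposed node that $i$ accepts. All nodes share the proposals, so many of them have the same image.

**Algorithm 2 (Fixed graph, no features).**

1. Let $\gamma$ be the least power of two with $T\Lambda(\gamma)\le\gamma$. If $\Lambda(\gamma)=\delta$, always select $i_0$. Otherwise take an optimal cover and continue.
2. Let $S_0$ consist of one candidate. For $m=1,\dots,\lceil\ln T\rceil$, draw a new map $\phi_m$ and an independent sample $F_m$ of $\lceil|w|\rceil$ nodes from $w/|w|$. Put $S_m=\phi_m(S_{m-1})\cup F_m$.
3. Run the bandit algorithm MOSS [21] on the final set.

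The fresh samples repair bad luck in earlier steps, while the maps keep the set from growing.

## 5 Regret Analysis

**Definition 5.1 (Retention).** Consider the walk that stops with probability $\beta$ before each step. For nonempty $A\subseteq\mathcal V$, let $\rho(A)$ be the maximum, over starting nodes in $A$, of the probability that it stops in $A$ without visiting $\mathcal V\setminus A$. Put
$$\rho_j=\max_{A_1,\dots,A_j\text{ disjoint}}\ \min_a\rho(A_a),\qquad 2\le j\le|\mathcal V|.$$

The $\rho_j$ are nonincreasing and lie in $[\beta,1]$. Writing $\rho_{t,j}$ for their values in round $t$, define
$$\psi_t(\gamma)=\max_{j\ge2}\min\{\rho_{t,j},\,j/\gamma\},\qquad \mathfrak R(\mathcal E)=\inf_{\gamma>0}\Big\{\gamma\mathcal E+\sum_{t=1}^T\psi_t(\gamma)\Big\}.$$
For a fixed graph and candidate set, $\mathfrak R(\mathcal E)$ is within a factor of two of
$$\Phi(\mathcal E)=\max_{j\ge2}\min\{\rho_jT,\sqrt{jT\mathcal E}\}$$
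(Lemma B.5).

**Assumption 5.1 (Oracle).** Whenever the oracle is started, the conditional expectation of $\sum_t(\hat v_t[i_t]-v_t[i_t])^2$, summed until its next restart or the end of the game, is at most $\mathcal E$.

For a class of $N$ functions, exponential weights on the predictions $(M_ty_t)[i_t]$ gives $\mathcal E=2\ln N$ [22, Theorem 3.2].

**Theorem 5.1 (Evolving graphs).** Fix any $\alpha\in[0,1)$ and any evolution rule.

(a) Under Assumption 5.1, for arbitrary contexts, Algorithm 1 satisfies
$$\mathbb E\,\mathbf R_T\le C\,\mathbb E\,\mathfrak R(\mathcal E).$$

(b) Let $N\ge(16k)^4$, and let $\mathcal F$ consist of the coordinate functions on $[0,1]^N$. Suppose that on every trajectory $\theta_t\le\theta$ for all $t$ and $\mathfrak R(\ln N)\ge R_0$. Then contexts can be generated so that every learner has, for some $y\in\mathcal F$,
$$\mathbb E\,\mathbf R_T\ge R_0/(205\,\theta).$$

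Thus, for every fixed sequence of graphs and candidate sets with $\theta=O(1)$, the minimax regret over classes of size $N\ge(16k)^4$ is $\Theta(\mathfrak R(\ln N))$.

**Theorem 5.2 (Fixed graphs).** For every graph, candidate set, $\alpha\in[0,1)$ and $T\ge1$, the feature-free minimax regret satisfies
$$\frac{\Phi(1)}{96\,\theta}\ \le\ \inf_{\text{learners}}\ \sup_{y\in[0,1]^{\mathcal V}}\mathbb E\,\mathbf R_T\ \le\ C\,\Phi(1).$$
Algorithm 2 attains the upper bound.

Both upper bounds come from the following statement about random walks.

**Theorem 5.3 (Traps or a cover).** For every graph, candidate set, $\alpha\in[0,1)$ and $2\le j\le|\mathcal V|$, there is a $16\rho_j$-cover with $|w|\le65j$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the moduli of the eigenvalues of $M$, with algebraic multiplicity, extended by zeros. When all nodes of an undirected graph are candidates, $\sigma_j=\beta/(\beta+\alpha\lambda_j)$, where $\lambda_j$ is the $j$th smallest eigenvalue of the normalized Laplacian.

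**Theorem 5.4 (Spectral form).** There is an absolute integer $C_0$ such that $\sigma_{C_0j}\le60\rho_j$ for every graph and $2\le j\le|\mathcal V|$. If the graph is undirected with degrees $d_i$, then also
$$\sigma_2\le\rho_2,\qquad \rho_j\le(2+\ln\kappa)\,\sigma_j,\qquad\text{where }\ \kappa=\frac{\sum_{i\in\mathcal V}d_i}{\min_{i\in\mathcal V}d_i}.$$
Consequently, if $\Phi^\sigma$ denotes $\Phi$ with $\sigma_j$ in place of $\rho_j$, undirected graphs satisfy $c\,\Phi^\sigma\le\Phi\le(2+\ln\kappa)\Phi^\sigma$.

For unweighted graphs, $\kappa\le n^2$. The proofs are in Appendix B. We note three consequences.

First, traps replace candidates in the regret bound. If $\rho_{t,J+1}\le\varepsilon$ in every round, Algorithm 1 has regret $O(\sqrt{JT\mathcal E}+\varepsilon T)$, however large $k$ is.

This applies to kernel classes, including the neural tangent kernel used in [1]. Suppose $y$ has norm at most $S$ for a kernel with feature map $\varphi$, and the Gram matrix $\mathbf H$ of all contexts satisfies $\ln\det(I+\mathbf H)\le\Gamma$, with $S$ and $\Gamma$ known. Rewards are linear in $z_t=\sum_lM_t[i_t,l]\varphi(x_{t,l})$, and Cauchy–Schwarz gives $z_tz_t^\top\preceq\sum_l\varphi(x_{t,l})\varphi(x_{t,l})^\top$. The clipped Vovk–Azoury–Warmuth forecaster therefore gives $\mathcal E=S^2+\Gamma$ [22, Theorem 11.8].

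Second, let all nodes of a fixed graph be candidates. For fixed $T$, the minimax regret tends to zero as $\alpha\to1$ exactly when the walk has one closed communicating class. With two such classes, $\rho_2=1$ for every $\alpha$.

Third, the benefit of a fixed graph is temporary. Since $\rho_j\ge\beta$, we have $\Phi(\mathcal E)=\sqrt{|\mathcal V|T\mathcal E}$ once $T\ge|\mathcal V|\mathcal E/\beta^2$.

## 6 Examples

Let all $n$ nodes be candidates. Then $\rho(A)=\max_i\mathbb E_i[1-\alpha^{\tau_A}]$, where $\tau_A$ is the exit time from $A$, and $1-\alpha^{\tau_A}$ is of order $\min\{1,\beta\tau_A\}$. A set containing at most half of a clique is left in $O(1)$ expected steps. An interval of $\ell$ nodes is left in order $\ell^2$ steps on a cycle, and in $\ell$ steps on a directed path. Theorem 5.2 gives the following rates, up to absolute constants.

| Graph | $\rho_j$ | Feature-free minimax regret |
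|---|---|---|
| Complete graph | $\beta$ | $\min\{\beta T,\sqrt{nT}\}$ |
| $m\ge2$ disjoint cliques | $1$ for $j\le m$, then $\beta$ | $\min\{T,\sqrt{mT}\}+\min\{\beta T,\sqrt{nT}\}$ |
| Cycle | $\min\{1,\beta n^2/j^2\}$ | $\min\{T,\ \beta n^2T,\ (\beta n^2T^3)^{1/5},\ \sqrt{nT}\}$ |
| Directed path | $\min\{1,\beta n/j\}$ | $\min\{T,\ \beta nT,\ (\beta nT^2)^{1/3},\ \sqrt{nT}\}$ |

The directed path has $\sigma_j=\beta$ for all $j\ge2$. Its eigenvalues thus predict the regret of the complete graph, so the spectral formula fails for directed graphs.

## 7 Conclusion

The exploration needed in a PageRank bandit is governed by how many disjoint sets retain the walk. This quantity gives upper bounds on arbitrary evolving graphs. When the walk returns quickly to the candidates, it gives the minimax regret up to constants, both on every fixed graph without features and on every fixed sequence of graphs with a sufficiently large finite class.

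## References

[1] Y. Ban, J. Zou, Z. Li, Y. Qi, D. Fu, J. Kang, H. Tong, J. He. PageRank bandits for link prediction. NeurIPS, 2024.

[2] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[3] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[4] Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. ICML, 2022.

[5] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

[6] Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

[7] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[8] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

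[9] S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. ALT, 2025.

[10] T. Kocák, R. Munos, B. Kveton, S. Agrawal, M. Valko. Spectral bandits. JMLR, 2020.

[11] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

[12] Y. Zhu, R. Nowak. On regret with multiple best arms. NeurIPS, 2020.

[13] L. Lovász, P. Winkler. Reversal of Markov chains and the forget time. Combin. Probab. Comput., 1998.

[14] Y. Peres, P. Sousi. Mixing times are hitting times of large sets. J. Theoret. Probab., 2015.

[15] R. I. Oliveira. Mixing and hitting times for finite Markov chains. Electron. J. Probab., 2012.

[16] J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.

[17] A. Feinstein. A new basic theorem of information theory. IRE Trans. Inform. Theory, 1954.

[18] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

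[19] R. Panigrahy, S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. J. Algorithms, 1998.

[20] M. Demuth, F. Hanauska, M. Hansmann, G. Katriel. Estimating the number of eigenvalues of linear operators on Banach spaces. J. Funct. Anal., 2015.

[21] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[22] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

## A Limitations

Regret is measured on the graph that the learner actually faces, as in [1]. We do not determine the optimal dependence on $\theta$. The contextual lower bound uses a particular class, with contexts adapted to the current graph, and other classes can be easier. When the graph depends on the learner's actions, the upper bound uses the expectation of $\mathfrak R$ and the lower bound uses its minimum over trajectories, and these can differ. Our guarantees concern Algorithms 1 and 2, not the neural algorithm of [1].

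## B Proofs

### B.1 Preliminaries

Fix one round and put $\mathcal U=V\setminus\mathcal V$, where $V$ is the node set. Eliminating $\mathcal U$ from the PageRank equation gives $M=\beta(I-Q)^{-1}$, where
$$Q=\alpha P_{\mathcal{VV}}+\alpha^2P_{\mathcal{VU}}(I-\alpha P_{\mathcal{UU}})^{-1}P_{\mathcal{UV}} .$$
Thus $Q\ge0$ and $(Q\mathbf 1)_i=\mathbb E_i\alpha^\tau\le\alpha$.

Let $L=M^{-1}=(I-Q)/\beta$. Its off-diagonal entries are nonpositive, and $\mathbf 1\le L\mathbf 1\le\theta\mathbf 1$. Feasible vectors are those with $0\le Lv\le\mathbf 1$, and they lie in $[0,1]^{\mathcal V}$. For the principal submatrix on $A$,
$$L_A^{-1}=\beta\sum_{m\ge0}Q_A^m\ge0,\qquad \rho(A)=\max_{i\in A}(L_A^{-1}\mathbf 1)_i .$$

For $s\ge0$, put $\Pi_s=(I+sL)^{-1}$. Expanding in powers of $Q$ shows $\Pi_s\ge0$, and $L\mathbf 1\ge0$ gives $\Pi_s\mathbf 1\le\mathbf 1$. Also
$$I-\Pi_s=sL\Pi_s=s\Pi_sL. \tag{1}$$

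**Lemma B.1 (Maximum principle).** If $A=\{f>0\}$ is nonempty and $Lf\le b$ on $A$, with $b>0$, then $\max f\le b\,\rho(A)$.

*Proof.* Both $f$ outside $A$ and the off-diagonal entries of $L$ are nonpositive. Hence $L_Af_A\le(Lf)_A\le b\mathbf 1$. Multiply by $L_A^{-1}\ge0$. ∎

**Lemma B.2.** $0<\delta\le2\rho_2$.

*Proof.* The column $f=Me_i$ satisfies $f=\beta e_i+Qf$, so $f_l\le\alpha\max f$ for $l\ne i$. Its unique maximum is therefore at $i$. Every fixed candidate is thus suboptimal for some score vector, and $\delta>0$.

Let $i_0$ maximize $\bar v=M\mathbf 1$. Suppose $v=My$ is feasible and $\Delta=v_i-v_{i_0}>0$. Put
$$b=\frac{v_i+v_{i_0}}{\bar v_i+\bar v_{i_0}}\in[0,1],\qquad f=v-b\bar v .$$
Then $f_i+f_{i_0}=0$ and $f_i-f_{i_0}\ge\Delta$. Moreover, $Lf=y-b\mathbf 1$ has entries in $[-1,1]$. By Lemma B.1, the disjoint sets $\{f>0\}$ and $\{f<0\}$ both have retention at least $\Delta/2$. ∎

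### B.2 Traps and covers

**Lemma B.3.** Let $s=2\rho_j$ and $\Pi=\Pi_s$. There is $w\ge0$ with $|w|\le8j$ and $\sum_l(\Pi_{il}-w_l)^+\le7/8$ for all $i$.

*Proof.* Suppose not. The function $\sum_i\nu_i\sum_l(\Pi_{il}-w_l)^+$ is linear in the distribution $\nu$ and convex in $w$. By the minimax theorem, some $\nu$ makes it exceed $7/8$ for every $w\ge0$ with $|w|\le8j$.

Let $\mu=\nu\Pi$ and $E_i=\{l:\Pi_{il}>8j\mu_l\}$. Taking $w=8j\mu$, we obtain
$$\sum_i\nu_i\Pi(i,E_i)>7/8,\qquad \mu(E_i)\le1/(8j).$$

We construct disjoint sets $D_1,\dots,D_j$, each contained in some $E_i$. If fewer than $j$ have been chosen, their union $D$ has $\mu(D)\le1/8$. Therefore
$$\sum_i\nu_i\Pi(i,E_i\setminus D)>7/8-\mu(D)\ge3/4 .$$
Choose $i$ with $\Pi(i,E_i\setminus D)>3/4$, and take $E_i\setminus D$ as the next set.

The functions $g_a=\Pi\mathbf 1_{D_a}$ satisfy $\max g_a>3/4$ and $\sum_ag_a\le\mathbf 1$. Hence the sets $A_a=\{g_a>1/2\}$ are disjoint. On $A_a$, equation (1) gives
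$$L\big(g_a-\tfrac12\mathbf 1\big)\le Lg_a=\frac{\mathbf 1_{D_a}-g_a}{s}\le\frac1{2s}.$$
Lemma B.1 now yields $\rho(A_a)>s/2=\rho_j$ for all $a$, a contradiction. ∎

*Proof of Theorem 5.3.* With $s$ and $w$ from Lemma B.3, write
$$\Pi=B_0+B_1,\qquad (B_0)_{il}=\min\{\Pi_{il},w_l\}. \tag{2}$$
The matrix $B_1$ is nonnegative with row sums at most $7/8$. So $(I-B_1)^{-1}$ is nonnegative with row sums at most $8$.

Let $K=(I-B_1)^{-1}B_0$. Then $K_{il}\le8w_l$. Also $K\mathbf 1\le\mathbf 1$, because $B_0\mathbf 1\le(I-B_1)\mathbf 1$.

For feasible $v$, equation (1) gives $v\le\Pi v+s\mathbf 1$, that is, $(I-B_1)v\le B_0v+s\mathbf 1$. Hence $v\le Kv+8s\mathbf 1$. Add the missing mass of each row of $K$ to one fixed column. This preserves the inequality since $v\ge0$. The resulting matrix is dominated by a vector of mass at most $64j+1$. ∎

**Lemma B.4.** $\Lambda(\gamma)\le114\,\psi(\gamma)$.

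*Proof.* Let $j\ge2$ be the least index with $\rho_j\le j/\gamma$.

- If there is none, then $\psi\ge|\mathcal V|/\gamma$. Use the $0$-cover $K=I$, $w=\mathbf 1$.
- If $j=2$, then $\psi\ge\rho_2\ge\delta/2$.
- If $j\ge3$, then $\psi\ge\rho_j$ and $\psi\ge(j-1)/\gamma\ge2j/(3\gamma)$. Theorem 5.3 gives $\Lambda\le16\rho_j+65j/\gamma\le114\psi$. ∎

**Lemma B.5.** The final parameter of Algorithm 1 satisfies $\gamma_T\mathcal E\le228\,\mathfrak R(\mathcal E)$. For a fixed graph and candidate set, $\Phi(\mathcal E)\le\mathfrak R(\mathcal E)\le2\Phi(\mathcal E)$.

*Proof.* If $\gamma\ge\gamma_T/2$, then $\gamma\mathcal E\ge\gamma_T\mathcal E/2$. Otherwise, monotonicity and the minimality of $\gamma_T$ give $\sum_t\Lambda_t(\gamma)>\gamma_T\mathcal E/2$. Lemma B.4 proves the first claim.

For all $j$ and $\gamma$,
$$\gamma\mathcal E+T\min\{\rho_j,j/\gamma\}\ge\min\{\rho_jT,\sqrt{jT\mathcal E}\},$$
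so $\mathfrak R\ge\Phi$. Conversely, take $\gamma=\Phi/\mathcal E$. Each $j$ has $\rho_jT\le\Phi$ or $jT\mathcal E\le\Phi^2$. Thus $T\psi(\gamma)\le\Phi$. ∎

### B.3 Upper bounds

**Lemma B.6 (One round; cf. [4]).** Let $p$ be the distribution used by Algorithm 1 with parameter $\gamma$, let $v$ be feasible, and put $e=v-\hat v$. Then
$$\max v-p\cdot v\le3\Lambda(\gamma)+\frac\gamma2\sum_lp_le_l^2 .$$

*Proof.* This is immediate if the algorithm selects $i_0$. Otherwise, put $W=|w|$ and let $\nu$ be the row of $K$ at a maximizer of $v$. Then
$$\max v-p\cdot v\le\varepsilon+\nu\cdot(e-\Delta)+p\cdot\Delta-p\cdot e .$$
Whenever $\nu_l>0$, the bound $\nu_l\le w_l$ gives
$$\nu_le_l\le\frac\gamma4q_le_l^2+\frac{\nu_l^2}{\gamma q_l}\le\frac\gamma4p_le_l^2+\nu_l\Big(\frac W\gamma+\Delta_l\Big).$$
Also $p\cdot\Delta\le W/\gamma$ and $-p\cdot e\le\frac\gamma4\sum_lp_le_l^2+1/\gamma$. Add these inequalities and use $W\ge1$. ∎

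*Proof of Theorem 5.1(a).* The parameters $\gamma_t$ are nondecreasing. Call the rounds with $\gamma_t=\gamma$ an epoch. Within an epoch, $\sum_t\Lambda_t(\gamma)\le\gamma\mathcal E$ by construction. By Lemma B.6 and Assumption 5.1, its expected regret, conditional on its start, is at most $\frac72\gamma\mathcal E$.

The parameters of the epochs that occur sum to at most $2\gamma_T$. Therefore $\mathbb E\mathbf R_T\le7\mathcal E\,\mathbb E\gamma_T$, and Lemma B.5 applies. ∎

**Lemma B.7 (A small set of good nodes).** For any $\varepsilon$-cover with $W=|w|$, the sets in Algorithm 2 satisfy, for every $m$ and every feasible $v$,
$$\mathbb E|S_m|\le6W,\qquad \mathbb E\Big[\max v-\max_{i\in S_m}v_i\Big]\le3\varepsilon+e^{-m}.$$

*Proof.* A node $i$ accepts each proposal with probability $1/W$. Its first accepted node has law $K_{i\cdot}$, independently of the position at which it is accepted.

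*Size.* Fix a set $S$ and put $\ell=\lceil W\ln(1+|S|/W)\rceil$. Nodes that accept one of the first $\ell$ proposals have at most $\ell$ distinct images. The expected number of other nodes in $S$ is at most $|S|e^{-\ell/W}\le W$. Hence
$$\mathbb E|\phi(S)|\le W\big(\ln(1+|S|/W)+2\big).$$
Put $z_m=\mathbb E|S_m|/W$. Since $|F_m|\le2W$, Jensen's inequality gives $z_m\le\ln(1+z_{m-1})+4$. We have $z_0\le1$ and $\ln7+4<6$, so $z_m\le6$ for all $m$.

*Quality.* Let $a_m$ be the expected gap in the statement, and let $i^*$ maximize $v$. For the analysis, attach independent uniform variables to the draws in $F_m$. Let $E$ be the event that $i^*$ accepts one of them, so $\mathbb P(E^c)\le1/e$.

Conditionally on $E$, the first accepted node has law $K_{i^*\cdot}$, and hence expected gap at most $\varepsilon$. On $E^c$, use $\phi_m(i)$, where $i$ is the best node of $S_{m-1}$. This node is independent of $E$ and has expected gap at most $a_{m-1}+\varepsilon$. Thus
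$$a_m\le\varepsilon+(a_{m-1}+\varepsilon)/e .$$
Since $a_0\le1$ and $1+4/e<3$, the claim follows by induction. ∎

*Proof of the upper bound in Theorem 5.2.* The parameter $\gamma$ of Algorithm 2 equals the final parameter of Algorithm 1 for a fixed graph and $\mathcal E=1$. By Lemma B.5, $\gamma\le456\,\Phi(1)$. If the algorithm always selects $i_0$, its regret is at most $T\delta\le\gamma$.

Otherwise, $T\varepsilon\le\gamma$ and $1\le TW\le\gamma^2$. On a set $S$ of arms with rewards in $[0,1]$, MOSS has expected regret at most $C\sqrt{|S|T}$ against the best arm of $S$ [21]. Lemma B.7 and Jensen's inequality give
$$\mathbb E\mathbf R_T\le3\varepsilon T+1+C\sqrt{6WT}=O(\gamma).\qquad∎$$

### B.4 Lower bounds

In this subsection, $\theta$ may be any number with $L\mathbf 1\le\theta\mathbf 1$.

**Lemma B.8 (Hiding a reward in a trap).** Suppose $0\le s\le1/6$ and $3s\le\rho_j$. There are vectors $g_1,\dots,g_j\ge0$ with $\sum_ag_a\le\mathbf 1$ and $\max g_a\ge3/4$, and score vectors $y_a\in[0,1]^{\mathcal V}$, such that
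$$My_a=\frac{\mathbf 1+sg_a}{2\theta}.$$

*Proof.* Take disjoint sets $A_a$ attaining $\rho_j$, and put $g_a=\Pi_s\mathbf 1_{A_a}$. These vectors are nonnegative and sum to at most $\mathbf 1$.

Let $f$ equal $L_{A_a}^{-1}\mathbf 1$ on $A_a$ and zero elsewhere. Then $(I+sL)f\le(\rho(A_a)+s)\mathbf 1_{A_a}$. Multiplying by $\Pi_s$ gives
$$\max g_a\ge\frac{\rho(A_a)}{\rho(A_a)+s}\ge\frac34 .$$
Finally, put $y_a=(L\mathbf 1+\mathbf 1_{A_a}-g_a)/(2\theta)$. Its entries lie in $[0,1]$ because $\mathbf 1\le L\mathbf 1\le\theta\mathbf 1$. Equation (1) gives the formula for $My_a$. ∎

Let $\mathbb P_0$ be the law of the interaction when all rewards have mean $1/(2\theta)$. For $0\le x\le1/6$, the Kullback–Leibler divergence between Bernoulli laws of means $1/(2\theta)$ and $(1+x)/(2\theta)$ is at most $x^2$ in either direction. For $\theta=1$, the two directions are bounded by $\chi^2=x^2$ and by $-\frac12\ln(1-x^2)$. The general case follows by multiplying by an independent Bernoulli variable of mean $1/\theta$.

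*Proof of the lower bound in Theorem 5.2.* Fix $j\ge2$ and apply Lemma B.8 with $s=\frac16\min\{\rho_j,\sqrt{j/T}\}$. Let $\mathbb P_a$ be the law under scores $y_a$, and put $Y_a=\sum_tg_a[i_t]\in[0,T]$.

We have $\sum_aY_a\le T$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le s^2\mathbb E_0Y_a$. Pinsker's and Jensen's inequalities give
$$\frac1j\sum_a\mathbb E_aY_a\le\frac Tj+T\sqrt{\frac{s^2T}{2j}}\le\frac58T .$$
The regret under $y_a$ is at least $\frac s{2\theta}(\frac34T-Y_a)$. Its expectation, averaged over $a$, is at least $sT/(16\theta)$. Maximize over $j$. ∎

*Proof of Theorem 5.1(b).* Assume $R_0>0$. Put $\gamma=R_0/(2\ln N)$ and $\eta=N^{-1/4}\le1/(16k)$. On every trajectory, $\sum_t\psi_t(\gamma)\ge R_0/2$.

*Construction.* Let $j_t$ attain $\psi_t(\gamma)$, and put
$$s_t=\min\Big\{\frac{\psi_t(\gamma)}8,\ \frac{R_0}{16}-\sum_{u<t}s_u\Big\}.$$
Since $s_t/j_t\le1/(8\gamma)$, on every trajectory
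$$\sum_ts_t=\frac{R_0}{16},\qquad \sum_t\frac{s_t^2}{j_t}\le\frac{\ln N}{64},\qquad \sum_ts_t^2\le\frac{k\ln N}{64}. \tag{3}$$

Apply Lemma B.8 with $(j_t,s_t)$ to obtain $g_{t,a}$ and $y_{t,a}$. Draw independent uniform labels $\xi_t(h)\in[j_t]$ for $h\in[N]$, and give candidate $i$ the context $(y_{t,\xi_t(h)}[i])_{h\in[N]}$. We may reveal the labels to the learner.

Let $\mathbb P_h$ be the law when $y$ is coordinate $h$, and let $\mathbb P_0$ use the same rule for contexts. Write $\overline{\mathbb E}$ and $\overline{\mathbb P}$ for averages over a uniform $h$, with the interaction drawn from $\mathbb P_h$. Put $X_{t,h}=g_{t,\xi_t(h)}[i_t]\in[0,1]$.

Let $Z_t(h)$ be the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ after round $t$. Let $I_{t,h}$ indicate that $Z_u(h)\le\sqrt N$ for all $u<t$.

*Until its likelihood ratio is large, the true hypothesis is hard to follow.* Suppose each $c_t\ge0$ is determined before the labels of round $t$ are drawn, and $\sum_tc_t\le D$ always. We claim that
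$$\overline{\mathbb E}\sum_tc_tI_{t,h}\Big(X_{t,h}-\frac1{j_t}\Big)\le\eta D. \tag{4}$$

Fix $t$. Put $b_h=Z_{t-1}(h)I_{t,h}/N\le N^{-1/2}$ and $m_a=\sum_{h:\xi_t(h)=a}b_h$. The likelihood ratio does not change until the reward is drawn. Hence the $t$th term of (4) equals
$$\mathbb E_0\Big[c_t\Big(\sum_am_ag_{t,a}[i_t]-\frac{|b|}{j_t}\Big)\Big].$$
Since $\sum_ag_{t,a}\le\mathbf 1$, the inner expression is at most
$$\max_am_a-\frac{|b|}{j_t}\le\Big(\sum_a\big(m_a-|b|/j_t\big)^2\Big)^{1/2}.$$
The labels are independent, so the expectation of this bound over them is at most
$$\Big(\sum_hb_h^2\Big)^{1/2}\le\eta\sqrt{|b|}\le\eta\,\frac{1+|b|}2 .$$
Finally, $\mathbb E_0[c_t|b|]=\overline{\mathbb E}[c_tI_{t,h}]\le\overline{\mathbb E}c_t$. Summing over $t$ proves (4).

*The likelihood ratio usually stays small.* Let $F_h=\{\max_{t\le T}Z_t(h)>\sqrt N\}$. Ville's inequality gives $\mathbb P_0(F_h)\le N^{-1/2}$. Stop the interaction when the ratio first exceeds $\sqrt N$. Data processing and the chain rule for the stopped laws give
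$$\tfrac12\mathbb P_h(F_h)\ln N-\ln2\le\mathbb E_h\sum_tI_{t,h}s_t^2X_{t,h}.$$
By (3), and (4) with $c_t=s_t^2$, the average of the right side is at most $(1+\eta k)\ln N/64\le17\ln N/1024$. As $N\ge2^{20}$,
$$\overline{\mathbb P}(F_h)\le\frac{17}{512}+\frac1{10}<\frac14 .$$

*Regret.* The regret in round $t$ is nonnegative and at least $\frac{s_t}{2\theta}(\frac34-X_{t,h})$. Since $j_t\ge2$,
$$\overline{\mathbb E}\,\mathbf R_T\ge\frac1{2\theta}\,\overline{\mathbb E}\sum_ts_tI_{t,h}\Big[\frac14-\Big(X_{t,h}-\frac1{j_t}\Big)\Big].$$
Outside $F_h$, all the indicators equal one. Using (4) with $c_t=s_t$, and $\eta\le1/32$, we conclude that
$$\overline{\mathbb E}\,\mathbf R_T\ge\frac1{2\theta}\cdot\frac{R_0}{16}\Big(\frac3{16}-\frac1{32}\Big)\ge\frac{R_0}{205\,\theta}.\qquad∎$$

### B.5 Proof of Theorem 5.4

*Arbitrary graphs.* Use the decomposition (2), with $s=2\rho_j$. Increase $w$ slightly so that it is positive and $|w|\le9j$. For complex $|z|\le16/15$, the matrix $I-zB_1$ is invertible. Put
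$$K_z=z(I-zB_1)^{-1}B_0,\qquad F(z)=\det(I-K_z)=\frac{\det(I-z\Pi)}{\det(I-zB_1)}.$$
The Neumann series shows that $|(K_z)_{il}|\le16w_l$ and that the absolute row sums of $K_z$ are at most $16$. In particular, $|\operatorname{tr}K_z|\le16|w|$.

Let $\zeta_1,\zeta_2,\dots$ be the eigenvalues of $K_z$. Schur's inequality, applied after conjugating by $\operatorname{diag}(w)^{1/2}$, gives
$$\sum_a|\zeta_a|^2\le\sum_{i,l}\frac{w_i}{w_l}|(K_z)_{il}|^2\le256|w| .$$
Since $\ln|1-\zeta|\le-\operatorname{Re}\zeta+|\zeta|^2/2$, we obtain $\ln|F(z)|\le144|w|$.

The function $F$ is analytic on the disc and $F(0)=1$. By Jensen's formula, it has at most $144|w|/\ln(32/31)$ zeros in $|z|\le31/30$. This number is less than $C_0j$ for an absolute integer $C_0$. Each eigenvalue $\mu$ of $M$ with $|\mu|\ge30s$ gives such a zero at $1+s/\mu$, with the same multiplicity. Hence $\sigma_{C_0j}\le60\rho_j$.

*Undirected graphs.* Now $L$ is self-adjoint for the inner product weighted by the degrees, and
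$$\langle f,Lf\rangle=\sum_{i<l}(-d_iL_{il})(f_i-f_l)^2+\sum_id_i(L\mathbf 1)_if_i^2 .$$
Thus $L$ is positive definite, with eigenvalues $1/\sigma_1\le1/\sigma_2\le\cdots$.

Let $\lambda(A)$ be the least eigenvalue of $L_A$. For all $t\ge0$,
$$(e^{-tL_A}\mathbf 1)_i\le\min\{1,\sqrt\kappa\,e^{-t\lambda(A)}\}.$$
Integrating gives $\rho(A)\le(1+\frac12\ln\kappa)/\lambda(A)$.

Given disjoint $A_1,\dots,A_j$, extend their lowest eigenvectors by zero. Each pair $\{i,l\}$ meets at most two of their supports. So every vector in their span has Rayleigh quotient at most $2\max_a\lambda(A_a)$. By Courant–Fischer, some $a$ has $\lambda(A_a)\ge1/(2\sigma_j)$. This proves $\rho_j\le(2+\ln\kappa)\sigma_j$.

Next, take orthogonal eigenvectors $f_1,f_2$ for $\sigma_1,\sigma_2$, with $f_1\ge0$ by Perron–Frobenius. If $f_2$ takes both signs, consider the pair $f_2,-f_2$. Otherwise consider $f_1,|f_2|$, whose supports are disjoint by orthogonality. In either case the two positive sets are disjoint, and each function $f$ of the pair satisfies $Lf\le\max f/\sigma_2$ on its positive set. Lemma B.1 gives $\rho_2\ge\sigma_2$.

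*Comparison of the formulas.* The bound $\Phi\le(2+\ln\kappa)\Phi^\sigma$ is immediate. Conversely, for $2\le j<2C_0$ we have $\sigma_j\le\rho_2$. For $j\ge2C_0$, put $j'=\lfloor j/C_0\rfloor\ge2$. Then $\sigma_j\le60\rho_{j'}$ and $j\le2C_0j'$. Every term of $\Phi^\sigma$ is therefore at most a constant multiple of a term of $\Phi$. ∎
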